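# On the Power of Auxiliary Elements in the Primal-Dual Schema and the Local-Ratio Technique

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation ratios that can be proved in the local-ratio (equivalently, primal-dual) framework of Bar-Yehuda and Rawitz, with weights of either sign. A covering problem on $n$ elements may be extended by $m$ zero-penalty elements, under arbitrary monotone constraints that do not depend on the penalties. We show that there is a threshold at linear $m$. For some covering problem, no extension allows a ratio below $\Omega(n^{1-O(m/n)})$, even with unlimited computation. For every covering problem, any superlinear $m$ allows the ratio $n^{o(1)}$, and $m=O(n\log\log n)$ allows $1+\epsilon$ for fixed $\epsilon>0$. The upper bounds simulate a given algorithm, so they do not yield new efficient approximations.

## 1 Introduction

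A local-ratio algorithm repeatedly subtracts from the penalty vector a weight function under which all reasonable solutions have about the same cost. The technique originates in the work of Bar-Yehuda and Even [3] on *vertex cover*. Bafna et al. [1] restricted the comparison to minimal solutions. Bar-Yehuda [2] built a general framework on this idea, in which a weight function is *$r$-effective* if the weights of all minimal solutions are within a factor $r$ of each other. The primal-dual schema developed in parallel, through the work of Goemans and Williamson [10] and the valid inequalities of Bertsimas and Teo [6].

Bar-Yehuda and Rawitz [4] generalized both frameworks and proved them equivalent. They concluded that local-ratio algorithms are limited by the integrality gap of the program formed by their inequalities. Their framework offers two freedoms: weights may be negative, and an element of zero penalty may be kept out of the partial solution. They use negative weights to explain the Ford-Fulkerson algorithm for *minimum $s,t$-cut*. This explanation needs the reverse of every arc, so in a general digraph one must first add *auxiliary elements* of zero penalty. This raises the question of how far the framework can be pushed by adding such elements, and how many are needed.

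Known lower bounds do not answer this question. Integrality gaps, such as the linear gap of Peis et al. [13] for their covering framework, concern a fixed system of inequalities. Borodin et al. [7] proved bounds of $(\log n+1)/2$ for *set cover* and $4/3$ for *Steiner tree* in the stack model, which restricts how an algorithm sees its input. Lower bounds for extended formulations [5, 14, 15] allow auxiliary variables, but they do not transfer to local ratio. For instance, Pelleriti and Pokutta [14] construct matroids whose minimum-cost bases need nearly exponential linear or semidefinite programs for any constant ratio. Yet the greedy algorithm for a matroid is a local-ratio algorithm with ratio 1. We know of no earlier lower bound for the framework of [4] that allows negative weights, partial solutions and auxiliary elements together.

Let $\rho(n,m)$ be the best ratio that the framework can prove for the worst covering problem on $n$ elements, when $m$ auxiliary elements are added before the penalties are known. Trivially $\rho(n,m)\le n$. Our main result is the lower bound
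$$\rho(n,m)\ge c\,n^{1-Cm/n}$$
for absolute constants $c,C>0$. Thus $O(n/\log n)$ auxiliary elements improve the trivial ratio by at most a constant factor, and $o(n)$ of them do not improve its exponent. The bound holds for arbitrary weight functions, any number of iterations, and unlimited computation.

We also show that this is the right place for the lower bound to end. If $m/n\to\infty$, then $\rho(n,m)=n^{o(1)}$. For fixed $\epsilon$, every covering problem has an extension with $O(n\log\log n)$ auxiliary elements on which *every* $r$-approximation algorithm can be simulated with $(1+\epsilon)r$-effective weight functions. With polynomially many auxiliary elements there is no loss at all.

These results concern what the framework can prove. The lower bound applies to the effectiveness of the weight functions, and does not exclude an output that is better than its guarantee. The simulation uses both freedoms above, and it receives the approximate solution as input. Its extension is described implicitly, and we do not claim that feasibility in it can be tested efficiently. The simulation itself needs no such test.

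## 2 Definitions

A *covering problem* on a finite set $N$ is a non-empty family $\mathcal G$ of subsets of $N$ that is closed under taking supersets. Its members are called *feasible*. For a vector $f$ we write $f(Y)=\sum_{j\in Y}f_j$. Given non-negative *penalties* $p$, the goal is to minimize $p(Y)$ over $Y\in\mathcal G$, and the minimum is denoted by $\mathrm{Opt}(p)$. For $z\subseteq N$, a *minimal solution of $(\mathcal G,z)$* is an inclusion-minimal set $Y\subseteq N\setminus z$ with $Y\cup z\in\mathcal G$.

**Definition 1 ([4]).** *Let $r\ge1$. A weight function $\delta\in\mathbb R^N$ is $r$-effective for $(\mathcal G,z)$, with witness $\beta\ge0$, if it vanishes on $z$ and $\beta\le\delta(Y)\le r\beta$ for every minimal solution $Y$ of $(\mathcal G,z)$.*

The condition $\beta\ge 0$ is automatic when $r>1$. In primal-dual terms, $\delta\cdot x\ge\beta$ is the inequality whose dual variable is raised. As in the minimum cut example of [4], it is required to hold for minimal solutions.

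**Definition 2.** *An $r$-run on $p$ is a finite sequence of states $(p^i,z^i)$ that starts at $(p^0,z^0)=(p,\emptyset)$. Each step is of one of two kinds.*

- *A subtraction keeps $z^i$ and sets $p^{i+1}=p^i-\delta^i\ge0$, where $\delta^i$ is $r$-effective for $(\mathcal G,z^i)$ with witness $\beta^i$.*
- *An insertion keeps $p^i$ and adds to $z^i$ a new element $j$ with $p^i_j=0$. Here we put $\delta^i=0$ and $\beta^i=0$.*

*The run is complete if its last set $z^i$ is feasible.*

Each level of Algorithm LRcov of [4] is a subtraction followed by an insertion. Algorithm LRmin performs only subtractions, after which its zero-penalty solution can be inserted. So both algorithms, and their primal-dual versions, give complete runs. Conversely, a run that stops as soon as it is complete is an execution of LRcov: merge consecutive subtractions, and use $\delta=0$ before an insertion that has no subtraction.

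We denote the last state of a run by $(p',z)$. We put $\Delta^i=p-p^i$ and $B^i=\sum_{l<i}\beta^l$, and write $\Delta$ and $B$ for their final values. Note that $p^i$ vanishes on $z^i$, and that $\Delta^i\le p$.

**Definition 3.** *Let $\mathcal F$ be a covering problem on $E$, and let $A$ be a set of auxiliary elements disjoint from $E$. An extension of $\mathcal F$ is a covering problem $\mathcal G$ on $E\cup A$ such that, for every $X\subseteq E$, we have $X\in\mathcal F$ iff $X\cup A\in\mathcal G$. Penalties on $E$ are extended by zero on $A$.*

If $Y\in\mathcal G$ then $Y\cap E\in\mathcal F$, and the two problems have the same optimum. Let $\rho(\mathcal F,m)$ be the infimum of all $r$ such that a single extension with $|A|\le m$ has a complete $r$-run on every $p\in\mathbb R^E_{\ge0}$. Let $\rho(n,m)$ be its maximum over all $\mathcal F$ with $|E|=n$. We have $\rho(n,m)\le n$, since a uniform weight on $E\setminus z$ is $n$-effective for $(\mathcal F,z)$.

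We need two facts about runs that may be incomplete. The second is the reverse deletion argument of [4].

**Lemma 1.** *Every $r$-run has the following properties.*

*(a) Let $U\supseteq z$ be feasible, and let $c^i(U)=\min\{p^i(Y):Y\subseteq U,\ Y\in\mathcal G\}$. Then $B^i\le c^0(U)-c^i(U)\le rB^i$ for all $i$.*

*(b) For every minimal solution $Y$ of $(\mathcal G,z)$ there is a feasible $\hat Y$ with $Y\subseteq\hat Y\subseteq Y\cup z$ such that $p^i(\hat Y)\le p'(Y)+rB$ for all $i$.*

*Proof.* (a) An insertion does not change $c^i(U)$. In a subtraction, $p^i$ and $p^{i+1}$ are non-negative and vanish on $z^i\subseteq U$. Hence $c^i(U)$ and $c^{i+1}(U)$ are the minima of $p^i(Y)$ and $p^{i+1}(Y)$ over the minimal solutions $Y\subseteq U$ of $(\mathcal G,z^i)$. On each such $Y$ the difference lies in $[\beta^i,r\beta^i]$.

(b) Define sets $Y^i$ backwards, starting from $Y$. If step $i$ inserts $j$ and $Y^{i+1}\cup z^i\notin\mathcal G$, put $Y^i=Y^{i+1}\cup\{j\}$. Otherwise put $Y^i=Y^{i+1}$. By induction, $Y^i$ is a minimal solution of $(\mathcal G,z^i)$. Let $\hat Y=Y^0$. Then $\hat Y\setminus z^i=Y^i$, so $\delta^i(\hat Y)\le r\beta^i$. Therefore
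$$p^i(\hat Y)=p'(Y)+\sum_{l\ge i}\delta^l(\hat Y)\le p'(Y)+rB.\qquad\square$$

For a complete run, (a) with $U=N$ gives $B\le\mathrm{Opt}(p)\le rB$. Part (b) with $Y=\emptyset$ gives the *output* of the run, which costs at most $rB$.

## 3 Simulation

Let $\mathcal F$ be a covering problem on $E$, with $|E|=n$. Suppose that we are given $r$ and a minimal member $X^*$ of $\mathcal F$ with $p(X^*)\le r\cdot\mathrm{Opt}(p)$.

A slack variable turns a valid inequality into an equation, and an equation is a 1-effective weight function. The difficulty is that one small extension must serve exponentially many inequalities. We therefore let the run begin by inserting a set $P\subseteq A$, called a *program*, which names an inequality. The extension is built so that the minimal solutions of $(\mathcal G,P)$ record the slack of this inequality, while solutions that use another program are no longer minimal.

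Given a program $P$, a weight function $\gamma$, and a minimal solution $Y^*$ of $(\mathcal G,P)$, the run is as follows.

**Algorithm LRsim**$(p,P,\gamma,Y^*)$

1. Insert the elements of $P$
2. Let $\delta_j=p_j$ for $j\in Y^*$, and $\delta_j=\gamma_j$ otherwise
3. Subtract $\delta$
4. Insert the elements of $Y^*$

**Lemma 2.** *Suppose that $\gamma\le p$, that $\gamma$ vanishes on $P$, and that $0\le\beta\le\gamma(Y)\le\beta+\eta$ for every minimal solution $Y$ of $(\mathcal G,P)$. If $p(Y^*)+\eta\le r'\beta$, where $r'\ge1$, then Algorithm LRsim performs a complete $r'$-run.*

*Proof.* The vector $p-\delta$ is non-negative and vanishes on $Y^*$, and $\delta$ vanishes on $P$. For a minimal solution $Y$ we have $\delta(Y)=\gamma(Y)+(p-\gamma)(Y\cap Y^*)$. The second term lies between $0$ and $(p-\gamma)(Y^*)\le p(Y^*)-\beta$. Thus $\beta\le\delta(Y)\le p(Y^*)+\eta\le r'\beta$. $\square$

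Our first extension records the slack in unary. Fix $\theta>1$ and $0<\epsilon\le1$, and put
$$L=\lceil\log_\theta(n/\epsilon)\rceil,\qquad \Lambda=\{0,1,\theta^{-1},\ldots,\theta^{-L}\}.$$
Encode the vectors $q\in\Lambda^E$ by binary words of a common length $s$, at pairwise Hamming distance greater than $n/\epsilon$. Justesen's codes [12] have constant rate, constant relative distance, and polynomial-time encoding. After padding the messages they give $s=O(n\log(L+2)+n/\epsilon)$.

Let $A=\{1,\ldots,s\}\times\{0,1\}$, and let $P_q=\{(i,w_i):1\le i\le s\}$, where $w$ encodes $q$. Then
$$|P_{\tilde q}\setminus P_q|>n/\epsilon\qquad\text{for }\tilde q\ne q.\tag{1}$$
Put $\sigma_q(X)=\max\{0,\lfloor(q(X)-1)/\epsilon\rfloor\}$, which is at most $n/\epsilon$. A *record* of $X$ for $q$ is any subset of $A\setminus P_q$ of size $\sigma_q(X)$. Let $\mathcal G$ consist of all supersets of the *generators* $X\cup P_q\cup S$, where $X$ is minimal in $\mathcal F$, $q\in\Lambda^E$, and $S$ is a record of $X$ for $q$. This is an extension of $\mathcal F$, and it does not depend on $p$, $r$ or $X^*$.

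**Theorem 1.** *Let $\theta>1$ and $0<\epsilon\le1$. Every covering problem $\mathcal F$ on $n$ elements has an extension with*
$$O\big(n/\epsilon+n\log(2+\log_\theta(n/\epsilon))\big)$$
*auxiliary elements with the following property. For every $p$, every $r\ge1$, and every minimal $r$-approximate solution $X^*$, there is a complete $(\theta+2\epsilon)r$-run whose output meets $E$ in $X^*$. For fixed rational $\theta,\epsilon$, the run is computable in polynomial time from $X^*$ and rational $p,r$.*

*Proof.* We first show that the minimal solutions of $(\mathcal G,P_q)$ are exactly the sets $X\cup S$, where $X$ is minimal in $\mathcal F$ and $S$ is a record of $X$ for $q$. These sets are solutions, and none contains another. Conversely, suppose that $Y\cup P_q$ contains a generator $X\cup P_{\tilde q}\cup S$. If $\tilde q=q$, then $Y\supseteq X\cup S$. Otherwise $Y\supseteq X\cup(P_{\tilde q}\setminus P_q)$, and by (1) this includes a record of $X$ for $q$.

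If $p(X^*)=0$, take $q=0$ and $Y^*=X^*$, and apply Lemma 2 with $\gamma=0$ and $\beta=\eta=0$. Otherwise scale $p$ so that $p(X^*)=r(\theta+\epsilon)$. Then $\mathrm{Opt}(p)\ge\theta+\epsilon$. Let $q_j$ be the largest number in $\Lambda$ that is at most $p_j$.

Every $X\in\mathcal F$ has $q(X)\ge1$. This is clear if some $j\in X$ has $p_j\ge1$. If not, then $p_j\le\theta q_j+\epsilon/n$ on $X$, and so $\theta+\epsilon\le p(X)\le\theta q(X)+\epsilon$.

Let $\gamma$ equal $q$ on $E$, $0$ on $P_q$, and $-\epsilon$ on $A\setminus P_q$. Every minimal solution of $(\mathcal G,P_q)$ satisfies
$$\gamma(X\cup S)=q(X)-\epsilon\sigma_q(X)\in[1,1+\epsilon].$$
Let $Y^*$ consist of $X^*$ and one of its records for $q$. Lemma 2 applies with $\beta=1$, $\eta=\epsilon$ and $r'=(\theta+2\epsilon)r$.

By (1), the final set $P_q\cup Y^*$ contains no other program, so it is a minimal member of $\mathcal G$. Hence the run becomes complete only at its last step, and reverse deletion removes nothing. In particular, computing the run and its output requires no feasibility test. $\square$

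To avoid any loss we record the slack in binary. Fix integers $\ell$ and $d$. An *inequality* is a pair $I=(q,b)$, where $q\in\mathbb Z^E_{\ge0}$, $b\in\mathbb Z_{\ge0}$, and $q(E),b<2^\ell$. It is described by $(n+1)\ell$ bits.

A *register* is a copy of $\{0,\ldots,\ell-1\}\times\{0,1\}$, and a *gadget* consists of $(n+1)\ell$ pairs of registers. The bits of $I$ select one register from each pair, and the program of $I$ is the union of the selected registers. A record of $X$ for $I$ is the set $\{(i,s_i):0\le i<\ell\}$ inside any one unselected register, where $\sum_i s_i2^i=\max\{0,q(X)-b\}$.

Let $A$ consist of $d$ disjoint gadgets. A generator now consists of a minimal $X\in\mathcal F$ and, in each gadget, the program of some inequality together with a record of $X$ for it. Again $\mathcal G$ is the family of supersets of generators.

**Theorem 2.** *Every covering problem on $n$ elements has an extension on which every minimal $r$-approximate solution, for any $r\ge1$, is the part in $E$ of the output of a complete $r$-run. It suffices to use*

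*(i) $4(n+1)\ell^2$ auxiliary elements for integer penalties with $p(E)<2^\ell$, in which case the run is computable from the solution, $p$ and a rational $r$ in time polynomial in $\ell$ and the input size;*

*(ii) $O(n^4\log^2n)$ auxiliary elements for arbitrary non-negative real penalties.*

*Proof.* Fix inequalities $I_g=(q^g,b^g)$ for $g=1,\ldots,d$, and let $P$ be the union of their programs. The program of any other inequality in gadget $g$ contains a whole register not selected by $I_g$. Such a register contains a record of every $X$ for $I_g$. So, as before, the minimal solutions of $(\mathcal G,P)$ consist of a minimal $X\in\mathcal F$ and one record of $X$ for each $I_g$. A record is not a whole register, so the union of such a solution with $P$ is minimal in $\mathcal G$.

Suppose that $q^g(X)\ge b^g$ for all $g$ and all $X\in\mathcal F$, and that numbers $y_g\ge0$ satisfy
$$\sum_g y_gq^g\le p,\qquad \beta:=\sum_g y_gb^g\ge p(X^*)/r.\tag{2}$$
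Let $\gamma=\sum_g y_gq^g$ on $E$. Give weight $-y_g2^i$ to the element $(i,1)$ of each unselected register of gadget $g$, and weight $0$ to the rest of $A$. Then $\gamma(Y)=\beta$ for every minimal solution $Y$ of $(\mathcal G,P)$. Lemma 2 applies with $\eta=0$, $r'=r$, and any minimal solution $Y^*$ with $Y^*\cap E=X^*$. It remains to satisfy (2).

For (i), take $d=1$, $q^1=p$, $b^1=\lceil p(X^*)/r\rceil\le\mathrm{Opt}(p)$, and $y_1=1$.

For (ii), consider the full-dimensional polyhedron $\mathrm{conv}(\mathcal F)+\mathbb R^E_{\ge0}$. Each facet $q\cdot x\ge b$ has non-negative coefficients. These are determined up to scaling by $n$ independent homogeneous equations with coefficients in $\{0,\pm1\}$. By Cramer's rule they can be taken to be integers not exceeding $n!$, so $\ell=O(n\log n)$ suffices. Now minimize $p\cdot x$ subject to the facet inequalities and $x\ge0$. The dual program has $n$ constraints, so it has an optimal solution $y$ with at most $n$ non-zero entries. This gives (2) with $d=n$ and $\beta=\mathrm{Opt}(p)$. $\square$

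## 4 Lower Bound

**Theorem 3.** *There are constants $c,C>0$ such that for every $n$ some covering problem $\mathcal F$ on $n$ elements satisfies $\rho(\mathcal F,m)\ge c\,n^{1-Cm/n}$ for all $m\ge0$.*

We choose the penalties at random, stop the run early, and attach a short *label* to it. We then show that one label can serve only a tiny fraction of the penalties. This way of rounding and counting is in the spirit of Rothvoß [15].

There are two obstacles. First, a run can create zero-penalty elements in $E$ and use them as further auxiliary elements. Second, the order of its insertions may carry more information than we can afford to count. Lemma 5 below deals with the first obstacle. Lemma 1(a) lets us leave the order out of the label.

By decreasing $c$ we may assume that $n$ is large. We identify binary vectors with subsets of $E$. The next lemma is a standard random coding argument (compare the intersecting codes of [9]). We write $h$ for the binary entropy function.

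**Lemma 3.** *For large $n$ there is a binary linear code $\mathcal C$ on $E$ with the following properties.*

*(a) If $X,X'\in\mathcal C$ are distinct and $X'\neq\emptyset$, then $|X'\setminus X|>n/100$.*

*(b) Let $D\subseteq J\subseteq E$ with $|J|\le n/100-1$. There are codewords $X$ with $X\cap J=D$, and for every $f\in\mathbb R^E$ the average of $f(X)$ over them is $f(D)+\frac12f(E\setminus J)$.*

*Proof.* Let $d=\lfloor n/10\rfloor$. Choose independent uniform vectors $v_j\in\mathbb F_2^d$ for $j\in E$, and let the codewords be $X_a=\{j:\langle a,v_j\rangle=1\}$.

If $a'\notin\{0,a\}$, then each $j$ lies in $X_{a'}\setminus X_a$ independently with probability at least $1/4$. So (a) fails with probability at most $4^d\,2^{h(0.01)n}(3/4)^{0.99n}$. The probability that some non-empty set of at most $n/100$ vectors $v_j$ sums to zero is at most $2^{h(0.01)n-d}$. Both bounds tend to zero, since $h(0.01)<0.081$ and $\log_2(4/3)>0.41$.

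If there is no such set, then a random codeword is uniform on any $n/100$ or fewer coordinates. Applying this to $J\cup\{j\}$ for each $j$ gives (b). $\square$

**The Problem.** Let $Q=4^{1001}$ and $k=\lfloor n/Q\rfloor$. Fix $k$ disjoint subsets of $E$ of size $Q$, called *blocks*. A set belongs to $\mathcal F$ if it contains a block or a non-zero codeword.

Fix a constant $\tau>0$ with $\tau\le 1/(1000Q)$ and $h(\tau)+5\tau\le1/(2Q)$. Let $K\ge41Q$ be a sufficiently large constant, depending only on $Q$ and $\tau$. Put
$$t=\lfloor\tau n\rfloor,\qquad M=n^3,\qquad\lambda=Kn^{5m/t},\qquad r=n/\lambda^3.$$
We prove that $\rho(\mathcal F,m)\ge r$. Since $t\ge\tau n/2$, this gives the theorem with $C=30/\tau$.

Suppose otherwise. Then $r>1$, and hence $m\le t$ and $\lambda\le n$. Moreover, some extension $\mathcal G$ with $|A|\le m$ has a complete $r$-run on every $p$.

**The Penalties.** Choose a uniformly random pair of elements in each block, independently. These elements are *heavy*, and the other elements of $E$ are *light*. Independently choose $u$ uniformly from $[2,3]^E$. Let $p_j=Mu_j$ if $j$ is heavy, and $p_j=u_j$ if $j$ is light. We write $H_p$ for the set of heavy elements. Every block costs at least $4M$, and by Lemma 3(a) every non-zero codeword costs at least $n/50$.

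For each such $p$ fix a complete $r$-run. The sum of its witnesses is at least $\mathrm{Opt}(p)/r\ge\lambda^3/50\ge\lambda^2$. Stop the run as soon as one of the following happens.

- The partial solution contains $t$ elements of $E$. We say that $p$ *stops by size*.
- The sum of the witnesses reaches $\lambda^2$. We say that $p$ *stops by witness*.

In the second case we scale down the last subtraction so that the sum is exactly $\lambda^2$. This keeps the weight function effective and the penalties non-negative. From now on all notation refers to the stopped run, so
$$|z\cap E|\le t\qquad\text{and}\qquad rB\le n/\lambda.\tag{3}$$

For a codeword $X$, let $\mathcal S(X,z)$ be the family of sets $S\subseteq A\setminus z$ for which $(X\setminus z)\cup S$ is a minimal solution of $(\mathcal G,z)$. This family depends on the run only through $z$. The next lemma says that almost all the penalty removed from a cheap codeword has moved to auxiliary elements.

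**Lemma 4.** *Let $X$ be a non-zero codeword with at most one heavy element. Then $\mathcal S(X,z)$ is non-empty, and it has a member $S$ of minimum $p'(S)$ such that*
$$0\le\Delta(X)-p'(S)\le n/\lambda.$$
*Moreover, for $Y=(X\setminus z)\cup S$ there is a feasible $\hat Y$ with $Y\subseteq\hat Y\subseteq Y\cup z$ and $p^i(\hat Y)\le p(X)+n$ for all $i$.*

*Proof.* Let $U=X\cup z\cup A$. By Lemma 3(a) and (3), $X$ is the only non-zero codeword in $U$. So every feasible subset of $U$ contains $X$ or a block. Since $X\cup A$ is feasible and $p(X)\le3M+3n<4M$, we have $c^0(U)=p(X)$.

Among the minimal solutions $Y\subseteq U$ of $(\mathcal G,z)$, choose one with least $p'(Y)$. Lemma 1(a) gives
$$p(X)-n/\lambda\le p'(Y)\le p(X).$$
Lemma 1(b) gives $\hat Y$ with $p^i(\hat Y)\le p(X)+n<4M$ for all $i$. Taking $i=0$ shows that $\hat Y$ contains no block, so it contains $X$.

Hence $Y=(X\setminus z)\cup S$ with $S\in\mathcal S(X,z)$, and the choice of $Y$ makes $p'(S)$ minimum. Since $p'$ vanishes on $z$, we have $p'(Y)=p(X)-\Delta(X)+p'(S)$. The claimed inequalities follow. $\square$

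When comparing two penalty vectors $p$ and $q$, we write $\Delta_p$ and $\Delta_q$ for the vectors of their respective runs.

**Lemma 5.** *The penalties that stop by size are contained in an event of probability at most $1/3$.*

*Proof.* Condition on the heavy set $H$. Label $p$ by $z$ and by the numbers $\lfloor n\min\{p'_a,4M\}\rfloor$ for $a\in A$. There are at most
$$2^{n+m}(4n^4+1)^m\le2^nn^{5m}$$
labels.

Let $p$ and $q$ stop by size and have the same label, and let $u$ and $v$ be their vectors in $[2,3]^E$. Take a non-zero codeword $X$ with at most one heavy element, and the set $S$ that Lemma 4 gives for $p$. Then $p'(S)\le\Delta_p(X)\le p(X)<4M-1$. The common label therefore gives $q'(S)\le p'(S)+1$. Since $S\in\mathcal S(X,z)$, Lemma 4 for $q$ yields
$$\Delta_q(X)\le q'(S)+n/\lambda\le\Delta_p(X)+2n/\lambda.$$
By symmetry, $f=\Delta_p-\Delta_q$ satisfies $|f(X)|\le2n/\lambda$. This also holds for $X=\emptyset$.

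Let $D\subseteq z\cap E$ contain at most one heavy element. Apply Lemma 3(b) with $J=H\cup(z\cap E)$, once to $D$ and once to $\emptyset$. The two averages differ by $f(D)$, so $|f(D)|\le4n/\lambda$.

On $z$ we have $f=p-q$. Take for $D$ the light elements of $z$ with $f_j>0$, then those with $f_j<0$, and then each heavy element of $z$ separately. We obtain
$$\sum_{j\in z\cap E}|u_j-v_j|\le\frac{8n}\lambda+\frac{4nt}{\lambda M}\le\frac{9n}{\lambda}.$$

Thus each label confines $t$ specified coordinates of $u$ to an $\ell_1$-ball of radius $9n/\lambda$. The volume of this ball is
$$\frac{(18n/\lambda)^t}{t!}\le\Big(\frac{50n}{\lambda t}\Big)^t\le\Big(\frac{100}{\tau K}\Big)^tn^{-5m}.$$
The sum over all labels is at most $2^n(100/(\tau K))^t$. Since $t\ge\tau n/2$, this is at most $1/3$ for sufficiently large $K$. $\square$

If $p$ stops by witness we use a different label, which consists of:

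- the set $z$;
- the set $R$ of elements of $A\cup z$ whose penalty exceeds $4n$ at some time during the run;
- for each $a\in A\setminus R$, the least integer $e\ge0$ with $p'_a\le\lambda^e$.

If $p$ and $q$ have the same label, then
$$q'_a\le\lambda p'_a+1\qquad\text{for all }a\in A\setminus R.\tag{4}$$

**Lemma 6.** *If $p$ and $q$ stop by witness and have the same label, then $H_p\cap H_q$ meets at least $k/1000$ blocks.*

*Proof.* Suppose not. Call a block *good* if it is disjoint from both $z$ and $H_p\cap H_q$. At most $k/1000+t$ blocks are not good, so at least $k/2$ are good. Let $V$ be the set of elements of good blocks that are not in $H_p$. Then
$$|E\setminus V|\le2k+Q(k/1000+t+1)\le n/200.$$
We show that the run on $q$ removes little penalty from each codeword inside $V$, but much from each good block.

*Codewords.* Let $X\subseteq V$ be a non-zero codeword. It avoids $z$ and $H_p$, so $p(X)\le3n$. Lemma 4 for $p$ gives a minimal solution $Y=X\cup S$ of $(\mathcal G,z)$ with $p'(S)\le3n$. It also gives a feasible $\hat Y$ with $Y\subseteq\hat Y\subseteq Y\cup z$ and $p^i(\hat Y)\le4n$ for all $i$. Hence $\hat Y\setminus X\subseteq(A\cup z)\setminus R$. The run on $q$ has the same set $R$, so at every time $i$,
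$$q^i(\hat Y\setminus X)\le4n(m+t)\le n^2.$$

Apply Lemma 1(a) to the run on $q$, with $U=Y\cup z$. By the minimality of $Y$, every feasible subset of $U$ contains $Y$. Therefore
$$q^i(X)\le c^i(U)\le q^i(\hat Y)\le q^i(X)+n^2.$$
Together with (3), this gives
$$|\Delta^i_q(X)|\le n^2+n\le2n^2\qquad\text{for all }i.\tag{5}$$
At the last state $c^i(U)=q'(X)+q'(S)$, while $c^0(U)\ge q(X)$. Using (3) and (4) we get
$$\Delta_q(X)\le n+q'(S)\le n+3\lambda n+m\le5\lambda n.\tag{6}$$
Both bounds also hold for $X=\emptyset$.

For $j\in V$, apply Lemma 3(b) with $J=(E\setminus V)\cup\{j\}$ to $D=\{j\}$ and to $D=\emptyset$. By (5), $|\Delta^i_q(j)|\le4n^2$. The two elements of a good block that are outside $V$ are light for $q$, so for them $\Delta^i_q(j)\le q_j\le3$. Hence
$$\Delta^i_q(j)\le4n^2\qquad\text{for all }i\text{ and all }j\text{ in good blocks.}\tag{7}$$

*Blocks.* We claim that $\Delta_q(T)\ge\lambda^2$ for every good block $T$. Follow the run on $q$. Choose a minimal solution $Y^0\subseteq T\cup A$ of $(\mathcal G,\emptyset)$. It contains $T$, because no proper subset of $T$ is in $\mathcal F$. After a subtraction put $Y^{i+1}=Y^i$. After an insertion choose a minimal solution $Y^{i+1}\subseteq Y^i$ of $(\mathcal G,z^{i+1})$. In both cases $q^{i+1}(Y^{i+1})\le q^i(Y^i)-\beta^i$, so
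$$q^i(Y^i)\le q(T)-B^i.\tag{8}$$
If $T\subseteq Y^i$ throughout, then $q'(T)\le q(T)-\lambda^2$, as claimed.

Otherwise, some insertion step $i$ has $T\subseteq Y^i$ and $T\not\subseteq W$, where $W=Y^{i+1}$. By (8), $\Delta_q^i(Y^i)\ge0$. We have $\Delta^i_q\le0$ on $A$, so (7) gives $\Delta^i_q(W)\ge-4Qn^2$. Since $q^{i+1}=q^i$, this says that $q^{i+1}(W)\le q(W)+4Qn^2$.

Apply Lemma 1(b) to the run up to state $i+1$. It gives a feasible $\hat W$ with $W\subseteq\hat W\subseteq W\cup z$ and
$$q(\hat W\setminus W)\le4Qn^2+n<4M.$$
The set $\hat W\cap E$ belongs to $\mathcal F$ and has at most $Q+t<n/100$ elements. So it contains a block. This block is not $T$, since $T\not\subseteq W$ and $T\cap z=\emptyset$. It therefore lies in $\hat W\setminus W$ and costs at least $4M$. This contradiction proves the claim.

*Averaging.* By the claim, each good block contributes at least $\lambda^2-6$ to $\Delta_q(V)$. By Lemma 3(b), the average of $\Delta_q(X)$ over the codewords $X\subseteq V$ is
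$$\tfrac12\Delta_q(V)\ge\frac k4(\lambda^2-6)\ge\frac{n(\lambda^2-6)}{8Q}.$$
Since $\lambda\ge41Q$, this exceeds $5\lambda n$, contrary to (6). $\square$

*Proof of Theorem 3.* We count the labels of the penalties that stop by witness. There are at most $2^{h(\tau)n+m}$ choices for $z$, and then at most $2^{m+t}$ choices for $R$. If $m\ge1$, each exponent $e$ takes at most $2+\log_\lambda(4n)\le3+t/(5m)$ values. Since $m\le t$, there are at most $(3+t/(5m))^m\le4^t$ choices for all the exponents together. If $m=0$ there are no exponents. So the number of labels is at most
$$2^{h(\tau)n+5t}\le2^{n/(2Q)}.$$

A random pair in a block meets a fixed pair with probability at most $4/Q$. Fix one penalty vector with a given label. By Lemma 6, all penalties with this label lie in an event of probability at most
$$2^k(4/Q)^{k/1000}=2^{-k}.$$
Hence the penalties that stop by witness lie in an event of probability at most $2^{n/(2Q)-k}\le1/3$. By Lemma 5, the same holds for those that stop by size. But every penalty vector stops in one of these two ways, a contradiction. $\square$

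## 5 Threshold

**Corollary 1.** *As $n\to\infty$:*

1. *If $m=O(n/\log n)$, then $\rho(n,m)=\Theta(n)$.*
2. *If $m/n\to0$, then $\rho(n,m)=n^{1-o(1)}$.*
3. *If $m/n\to\infty$, then $\rho(n,m)=n^{o(1)}$.*
4. *For fixed $0<\alpha<1$, the least $m$ with $\rho(n,m)\le n^\alpha$ is $\Theta(n)$.*
5. *For fixed $r>1$, the least $m$ with $\rho(n,m)\le r$ is $\Omega(n)$ and $O(n\log\log n)$.*
6. *For some $m=O(n^4\log^2n)$ we have $\rho(n,m)=1$.*

*Proof.* All the lower bounds follow from Theorem 3, and the upper bounds in 1 and 2 are trivial. For the other upper bounds let $X^*$ be a minimal optimal solution. Theorem 1 with $\epsilon=1$ and $\theta=n^{\alpha/2}$ gives the ratio $n^{\alpha/2}+2$ with $O(n\log(2+1/\alpha))$ auxiliary elements. This proves 4, and it proves 3 because $\alpha$ is arbitrary. For 5, take constants $\theta$ and $\epsilon$ with $\theta+2\epsilon\le r$. Item 6 is Theorem 2(ii). $\square$

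We do not know whether the factor $\log\log n$ in item 5 is necessary. We also leave open what can be achieved when the extension must have a polynomial-time feasibility test. The lower bound covers such extensions as well.

## 6 Examples

**Minimum $s,t$-cut.** Let $\mathcal F$ be the family of arc sets that separate $s$ from $t$ in a digraph with $n$ arcs. Adding the missing reverse arcs is an extension with at most $n$ auxiliary elements, and the analysis in [4] shows that $\rho(\mathcal F,n)=1$. Theorem 1 shows that slightly more auxiliary elements give ratio $1+\epsilon$ for every covering problem. Theorem 3 shows that no such general statement holds with $o(n)$ of them, even for ratio $n^{0.99}$.

**Hitting Set and Steiner Networks.** Chvátal's greedy algorithm [8] approximates weighted *hitting set* with $s$ sets within $1+\ln s$. Jain's iterated rounding algorithm [11] approximates the *generalized Steiner network* problem within 2. After redundant elements are deleted from their outputs, Theorem 2(i) turns both into polynomial-time executions of LRcov with the same ratios. The extension depends only on the constraints and on the bit length of the integer penalties. The resulting algorithms still call the original ones.

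**Vertex Cover.** Bazzi et al. [5] proved that for some graphs every polynomial-size linear relaxation of weighted vertex cover has integrality gap $2-o(1)$. By Theorem 1, every graph on $n$ vertices has an extension with $O(n\log\log n)$ auxiliary elements that admits a complete $(1+\epsilon)$-run on every penalty vector. Finding such a run is at least as hard as approximating vertex cover within $1+\epsilon$. Still, these runs exist, so the integrality gaps of polynomial-size linear programs do not bound the ratio that the framework can prove on a nearly linear-size extension.
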